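\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Pf}{\par\noindent\textbf{Proof:}\ \ }

\begin{document}
\title{The Exact Number of Bits for Estimating Sparsity\\ in Data Streams with Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent How many bits does it take to estimate the number of nonzero entries of a vector
that undergoes insertions and deletions? We answer this up to a factor $1+o(1)$. Suppose the
final entries are at most $M$ in magnitude and the sparsity is known only within a factor $R$.
For a wide range of parameters, relative mean square error $V$ is achievable with
\[
\Big(\frac{6}{\pi^2}+o(1)\Big)\frac{\ln R\cdot\log_2\ln M}{V}\ \text{ bits},
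\]
and not with fewer. The lower bound covers all linear sketches over finite abelian groups, and
hence all algorithms that work on streams of unrestricted length. Randomness is not charged.
The upper bound has no $\log(1/V)$ term, in contrast to that of Kane, Nelson and Woodruff.\\

\noindent The same method determines two other leading constants. The Hamming weight under bit
flips takes $(24/\pi^2+o(1))V^{-1}\ln R$ bits, attained by independent 1-bit measurements. The
second frequency moment takes $(1+o(1))V^{-1}\log_2R$ bits, so the sketch of Alon, Matias and
Szegedy is optimal including its constant.\\

\noindent The number $\pi^2/6$ is the area under the reciprocal of Li's variance curve for 1-bit
stable random projections. Our main tool shows that no dependence among the measurements can
enlarge this area.
\end{abstract}

\section{Introduction}

We study the memory needed to estimate
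\[
\Lambda_\alpha=\sum_{i=1}^N|x_i|^\alpha
\]
when $x\in\ZZ^N$ is presented as a stream of updates $x_i\leftarrow x_i\pm1$. The main case is
$\alpha=0+$, where $\Lambda_{0+}$ is the number of nonzero entries.

Li~\cite{Li} showed that one bit of each $\alpha$-stable random projection carries much of the
information about $\Lambda_\alpha$, and proposed data streams as an application. For
$\alpha=0+$, comparing $n$ projections with a threshold $C$ gives relative variance
asymptotic to $V_{0+}(\eta)/n$, where
\begin{equation}\label{eq:li}
V_{0+}(\eta)=\frac{e^\eta-1}{\eta^2},\qquad \eta=\Lambda_{0+}/C .
\end{equation}
The best value is $1.544$, at $\eta=1.594$. Two obstacles separate this from a streaming
algorithm. A good threshold depends on the unknown $\Lambda_{0+}$, and a thresholded bit cannot
be updated after a deletion. We determine what it costs to overcome both.

\subsection{The Model}

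A \emph{$B$-bit algorithm} is a probability distribution over deterministic automata with at
most $2^B$ states. An automaton reads the updates, and its final state determines an estimate
$\hat\Lambda$. The algorithm has \emph{variance $V$} if
\[
E(\hat\Lambda-\Lambda)^2\le V\Lambda^2
\]
for every stream whose final vector is \emph{admissible}. Admissibility always includes
$K\le\Lambda\le RK$, where $K\ge1$. For $\alpha=0+$ it also includes $\max_i|x_i|\le M$. There is
no restriction on the length of the stream or on intermediate vectors. Like the projection
matrix in~\cite{Li}, the random choice of automaton is free.

A \emph{$B$-bit linear sketch} is a random finite abelian group $G$ with $|G|\le2^B$, together
with random elements $g_1,\dots,g_N$ generating $G$. It stores $\sum_ix_ig_i$. All our algorithms
are linear sketches.

\subsection{Earlier Work and Summary of Results}

Write $V=\epsilon^2$. Kane, Nelson and Woodruff~\cite{KNW0} estimate $\Lambda_{0+}$ within
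$1\pm\epsilon$ in $O(\epsilon^{-2}\log N(\log\frac1\epsilon+\log\log M))$ bits, including the
random seed. Du, Mitzenmacher, Woodruff and Yang~\cite{DMWY} proved a lower bound of order
$\epsilon^{-2}\log N\log\log M$, which holds even for streams of bounded length. These bounds
agree up to constants when $1/\epsilon$ is polylogarithmic in $M$. For $\alpha=2$ the order
$\epsilon^{-2}\log R$ is known~\cite{AMS,KNW2}. To our knowledge, the leading constant was not
known in either case.

Constants have mostly been studied without deletions. Pettie and Wang~\cite{PW} computed the
scale-averaged Fisher information $\pi^2/6$ of the Flajolet--Martin sketch~\cite{FM}. They
proved that its compressed form is optimal in a restricted class, the linearizable sketches.
Jiang, Wang and Yao~\cite{JWY} treat that class under fixed memory. With deletions,
Wang~\cite{Wang} analyzed a Flajolet--Martin sketch over finite fields. Random parities were
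used for Hamming distance in~\cite{KOR}, and Fisher information was used to design such codes
in~\cite{HLLX}. Our lower bounds place no restriction on the design.

\begin{center}
\begin{tabular}{lll}\hline
Quantity & Optimal bits $\times$ variance $/\ln R$ & \\\hline
Number of odd entries & $24/\pi^2=2.432$ & Theorem~\ref{thm:parity}\\
$\Lambda_{0+}$ & $(6/\pi^2)\log_2\ln M=0.608\log_2\ln M$ & Theorem~\ref{thm:zero}\\
$\Lambda_2$ & $1/\ln2=1.443$ & Theorem~\ref{thm:two}\\\hline
\end{tabular}
\end{center}

\section{Estimation When the Scale Is Unknown}

Suppose thresholds are spread evenly on a logarithmic axis, $m$ per unit length. By
(\ref{eq:li}), their total Fisher information about $\ln\Lambda_{0+}$ is about
\[
m\int_0^\infty\frac{1}{V_{0+}(\eta)}\frac{d\eta}{\eta}=m\,\frac{\pi^2}{6}.
\]
This is the integral in~\cite{PW}. It presumes independent measurements. A general sketch may
mix its measurements by an arbitrary code, so we need a bound that survives such mixing.

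Let indices arrive at the times of a unit-rate Poisson process, independently and uniformly
from $[N]$. Let $S_s$ be the set of indices seen before time $s$. Let $\mathcal A$ be a nonempty
family of subsets of $[N]$ that is closed under taking supersets, and put
$L=\inf\{s:S_s\in\mathcal A\}$. In our applications, $L$ is the time after which the sketch can no
longer notice an update to a given coordinate. A process is \emph{predictable} if its value at
time $s$ is determined by what happened before $s$.

\begin{theorem}\label{thm:area}
For each $t>0$ there is a predictable process $c_t(s)\ge0$, vanishing for $s>\min(t,L)$, with
the following properties. First, $\int c_t(s)\,ds\le1$, with equality when $L>t$. Second,
$C(t)=E\int c_t(s)^2ds$ satisfies
\[
\int_0^\infty t\,C(t)\,dt\le\frac{\pi^2}{6}\,E(L).
\]
\Pf See Appendix~\ref{app:area}.\hfill$\Box$
\end{theorem}

Averaged over the coordinates, $C(t)$ will bound the Fisher information of the sketch, while
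$E(L)$ will be bounded by its size. If $\mathcal A$ consists of the sets that meet a fixed pool
of density $\rho$, our construction gives $\rho t^2C(t)=1/V_{0+}(\rho t)$, and equality holds.

\section{1-Bit Measurements}

A parity is a 1-bit measurement that can be updated. Parities see only the odd entries of $x$,
and for counting these they cannot be improved.

\begin{theorem}\label{thm:parity}
Let $\Lambda$ be the number of odd entries of $x$. Let $V\to0$ and $R\to\infty$, with
$KV\to\infty$ and $RK\le N$. The least number of bits with which variance $V$ is achievable is
\[
\Big(\frac{24}{\pi^2}+o(1)\Big)\frac{\ln R}{V}.
\]
It is attained by independent random parities.
\Pf See Appendix~\ref{app:parity}.\hfill$\Box$
\end{theorem}

In particular, no linear code over $\ZZ_2$ estimates a Hamming distance of unknown scale from an
asymptotically shorter syndrome.

\section{Multi-Bit Measurements}

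\subsection{$\alpha\rightarrow0+$}

The following is our main result.

\begin{theorem}\label{thm:zero}
Let $\Lambda=\Lambda_{0+}$, and let $V\to0$, $R\to\infty$ and $M\to\infty$.
\begin{enumerate}
\item For all $K$ and $N$, variance $V$ is achieved by a linear sketch with
\[
B\le\Big(\frac6{\pi^2}+o(1)\Big)\frac{\ln R\cdot\log_2\ln M}{V}.
\]
\item If also $KV\to\infty$, $RK\le N$ and $M\ge(V^{-1}\ln N)^{10}$, then every algorithm with
variance $V$ has
\[
B\ge\Big(\frac6{\pi^2}-o(1)\Big)\frac{\ln R\cdot\log_2\ln M}{V}.
\]
\end{enumerate}
\Pf See Appendix~\ref{app:zero}.\hfill$\Box$
\end{theorem}

For example, suppose nothing is known about the sparsity, $M=N^{\Theta(1)}$, and $V\to0$ with
$V=N^{-o(1)}$. Take $K=1$ in part 1 and $K=V^{-2}$ in part 2, with $RK=N$. The optimal memory is then
\[
\big(6/\pi^2+o(1)\big)\,V^{-1}\ln N\,\log_2\ln N .
\]

\textbf{The algorithm.} As in~\cite{KNW0}, a thresholded bit is replaced by a residue modulo a
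random prime. A residue can vanish by accident. To make the resulting bias smaller than
$\sqrt V$, one would need primes with $\log(1/V)$ further bits, up to a constant. We keep the
primes small and give extra residues to a small random fraction of the measurements. Reweighting
then cancels the bias exactly, by the randomized truncation device of Rhee and Glynn~\cite{RG}.

\textbf{The lower bound.} The hard vector has two kinds of entries. Most are multiples of a number
$Q$ divisible by all small prime powers, which defeats small moduli. A small fraction are much
larger and unrestricted, which hides the magnitudes of the others. We show that, apart from
negligible terms, an update is noticed only if it is independent of its predecessors with
respect to integer relations with coefficients up to about $\ln M$. A group of size $2^B$ has
room for only about $B/\log_2\ln M$ such updates. Theorem~\ref{thm:area} bounds the worth of each
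by $\pi^2/6$.

\subsection{$\alpha=2$}

\begin{theorem}\label{thm:two}
Let $\Lambda=\Lambda_2$. Let $V\to0$ and $R\to\infty$, with $KV\to\infty$, $NV\to\infty$ and
$K=R^{o(1)}$. The least number of bits with which variance $V$ is achievable is
$(1+o(1))V^{-1}\log_2R$. It is attained by the sketch of~\cite{AMS}.
\Pf See Appendix~\ref{app:two}.\hfill$\Box$
\end{theorem}

\section{Extension and Future Work}

We have not determined the constant for $0<\alpha<2$, nor for $\alpha=0+$ with $M$ fixed. The
error term in Theorem~\ref{thm:zero} decays slowly in $M$.

The passage from algorithms to linear sketches uses very long streams. On restricted streams the
two models can differ for other problems~\cite{KP}, and we do not know whether our constants
persist there. We have also made no attempt to optimize seed length or update time.

\section{Conclusion}

The variance curve of 1-bit stable projections governs sparsity estimation in streams with
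deletions through its area. Each measurement is worth at most $\pi^2/6$ units of information
summed over all scales, and it costs $\log_2\ln M$ bits to keep updatable. Independent
measurements attain both limits.

\appendix

\section{Proof of Theorem~\ref{thm:area}}\label{app:area}

If $\emptyset\in\mathcal A$, take $c_t=0$. Otherwise let $\ell(S)$ be the expected time to reach
$\mathcal A$ from $S$. It is nonincreasing in $S$, it vanishes exactly on $\mathcal A$, and
\begin{equation}\label{eq:gen}
\frac1N\sum_i\big[\ell(S\cup\{i\})-\ell(S)\big]=-1\qquad(S\notin\mathcal A).
\end{equation}
For $s<L$ put $\kappa_s=1/\ell(S_s)$. This process is nondecreasing and takes finitely many
values. Let $k_\kappa(y)=\kappa/(e^{\kappa y}-1)$. For $s<\min(t,L)$ define
\[
b_t(s)=\exp\Big(-\int_0^sk_{\kappa_r}(t-r)\,dr\Big),\qquad
c_t(s)=-\partial_sb_t(s)=k_{\kappa_s}(t-s)\,b_t(s).
\]
Then $\int c_t\le1$. If $L>t$, then $b_t(s)=O(t-s)$ as $s\uparrow t$, so $\int c_t=1$. Define
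\[
A(s,\kappa)=\kappa\int_s^\infty t\,b_t(s)^2\,k_\kappa(t-s)\,dt .
\]

\paragraph{Step 1: $A(s,\kappa)$ is nonincreasing in $\kappa$ for $\kappa\ge\kappa_s$.}
Fix such a $\kappa$ and write
\[
b_t(s)=\frac{1-e^{-\kappa(t-s)}}{1-e^{-\kappa t}}\,q(t),\qquad
q(t)=\exp\Big(-\int_0^s(k_{\kappa_r}-k_\kappa)(t-r)\,dr\Big).
\]
The derivative $k_\kappa'(y)=-\kappa^2/(4\sinh^2(\kappa y/2))$ increases with $\kappa$. Since
$\kappa_r\le\kappa$, the function $q$ is nondecreasing. Put
\[
\mu(z)=\frac{z}{(1-e^{-z})^2},\qquad j(z)=e^{-z}(z-2+2e^{-z}).
\]
Differentiation gives
\[
-\partial_\kappa A(s,\kappa)=\int_s^\infty\mu(\kappa t)\,j(\kappa(t-s))\,q(t)^2\,dt .
\]
On $(0,\infty)$ the function $j$ changes sign once, from negative to positive. (It does so at
$1.594$, the minimizer of (\ref{eq:li}).) Replacing $q$ by its value at the sign change can
only decrease the integral. So it suffices to show, for $a\ge0$, that
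\[
T(a)=\int_0^\infty\mu(a+z)j(z)\,dz\ge0 .
\]
Integration by parts gives
$T(a)=\int_0^\infty\mu'(a+z)\,e^{-z}(z-1+e^{-z})\,dz$, where the weight is nonnegative. Also
\[
\mu''(z)=\frac{2e^{-z}\,[\,z(1+2e^{-z})-2(1-e^{-z})\,]}{(1-e^{-z})^4}\ge0,
\]
because $z\ge2\tanh(z/2)$. Thus $T$ is nondecreasing. Finally,
\[
T(0)=\int_0^\infty\frac{z^2e^{-z}}{(1-e^{-z})^2}\,dz-2\int_0^\infty\frac{z}{e^z-1}\,dz
=\frac{\pi^2}3-\frac{\pi^2}3=0 .
\]

\paragraph{Step 2: a supermartingale.}
For $s<L$ let
\[
Y_s=\ell(S_s)A(s,\kappa_s),\qquad w_s=\int_s^\infty t\,c_t(s)^2dt,
\]
and let both be $0$ afterwards. Then $Y_0=\int_0^\infty t\,k_{\kappa_0}(t)\,dt=\frac{\pi^2}6E(L)$.

Between arrivals, $k=k_{\kappa_s}(t-s)$ satisfies $\partial_sk=k^2+\kappa_sk$. Hence
$\partial_s(b_t^2k)=-c_t^2+\kappa_sb_t^2k$. Moreover $b_t^2k\to0$ as $s\uparrow t$. Integrating
against $t\,dt$ gives
\[
dY_s/ds=-w_s+A(s,\kappa_s).
\]
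If an arrival changes $\ell$ to $\ell'\le\ell$, then by Step 1 the jump of $Y$ is at most
$(\ell'-\ell)A(s,\kappa_s)$. This includes the case $\ell'=0$. By (\ref{eq:gen}), the jumps
contribute drift at most $-A(s,\kappa_s)$. So the right-continuous version of
$Y_s+\int_0^sw_r\,dr$ is a nonnegative local supermartingale. By Tonelli's theorem and Fatou's lemma,
\[
\int_0^\infty tC(t)\,dt=E\int_0^\infty w_s\,ds\le Y_0 .\qquad\Box
\]

\section{Five Lemmas}

From now on $\gamma>0$ is a small fixed number, which is sent to $0$ at the end of each proof.
Constants in $O(\gamma)$ are absolute. We write $E_i$ for the average over a uniform index $i\in[N]$.

\subsection{From Algorithms to Linear Sketches}

The next lemma is the argument of Ganguly~\cite{Ganguly} and Li, Nguyen and Woodruff~\cite{LNW}.
We include it to confirm that it loses no constant.

\begin{lemma}\label{lem:linear}
If a $B$-bit algorithm has variance $V$, then so does a $B$-bit linear sketch with a randomized
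estimator. In the setting of Theorem~\ref{thm:parity}, one can take $G=\ZZ_2^n$ with $n\le B$.
\end{lemma}
\Pf The sum of a stream is taken in $\Gamma=\ZZ^N$, or in $\Gamma=\ZZ_2^N$ for
Theorem~\ref{thm:parity}. Clip all estimates to $[K,RK]$. Fix a distribution with full support
on the streams of sum zero, including the empty one. Feeding an automaton independent samples
from it defines an aperiodic Markov chain on the states.

Let $\mathcal C$ be a closed class of this chain. Suppose $u$ and $u'$ lie in closed classes and
are reachable from $\mathcal C$ by streams of sum $x$. From $u$, a stream of sum $-x$ leads back
into $\mathcal C$, and from there a stream of sum $x$ leads to $u'$. So $u$ and $u'$ lie in one
class, which we call $x\cdot\mathcal C$. This defines an action of $\Gamma$ on the closed classes.
The orbit of $\mathcal C$ is a quotient group of $\Gamma$ with at most $2^B$ elements.

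Now feed in $n$ random zero-sum streams, a stream of sum $x$, and $n$ more zero-sum streams. As
$n\to\infty$, the first part selects a class $\mathcal C$ whose law does not depend on $x$. The
final state then has the stationary law of $x\cdot\mathcal C$. This is a linear sketch with a
randomized estimator, and the variance bound passes to the limit by bounded convergence.\hfill$\Box$

\subsection{From Variance to Fisher Information}

\begin{lemma}\label{lem:vt}
Consider a linear sketch with variance $V\to0$, and let $2K\le\theta\le RK/2$. For
$t\in[(1+\gamma)\theta,(1+2\gamma)\theta]$, let $x(t)$ be a random vector independent of the
sketch, whose image in $G$ has a law smooth in $t$. Put $\psi(t)=E\Lambda(x(t))$. Suppose that
\[
\psi=(1+O(\gamma))\theta,\qquad\psi'=1+O(\gamma),\qquad Var\,\Lambda(x(t))=o(V\theta^2),
\]
and that the magnitude constraint, if there is one, fails with probability $o(V)$. Suppose the
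stored element has Fisher information about $t$ at most $\bar J$, a number that may depend on
the sketch. Then
\[
\theta^2E(\bar J)\ge(1-O(\gamma))/V .
\]
\end{lemma}
\Pf Clip the estimate to $[0,2\theta]$. By Chebyshev's inequality, with probability $1-o(V)$ the
vector is admissible and $\Lambda\le2\theta$. The triangle inequality in $L^2$ then gives
$E(\hat\Lambda-\psi(t))^2\le(1+O(\gamma))V\theta^2$.

Draw $t$ from the squared-cosine density on the interval, whose Fisher information is
$4\pi^2/(\gamma\theta)^2$. The van Trees inequality~\cite{GL} gives
\[
E(\hat\Lambda-\psi(t))^2\ge\frac{(E\psi'(t))^2}{E(\bar J)+4\pi^2/(\gamma\theta)^2}.
\]
Since $V\to0$ with $\gamma$ fixed, the claim follows.\hfill$\Box$

\subsection{Fisher Information of a Random Walk}

Let \emph{items} $(s,i,v)$ arrive at unit rate in time $s$. The index $i$ is uniform. The
\emph{value} $v\in\ZZ$ is independent of it and has a symmetric law. Let
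$X_t=X_0+\sum_{s\le t}vg_i$, where $X_0\in G$ is independent of the items. Let $J(t)$ be the
Fisher information of $X_t$ about $t$.

We use two standard facts on Poisson processes~\cite{LP}. Let $u(s,i,v)$ be predictable and
square integrable, and let $Z$ be its compensated sum over the items up to time $t$. Let $F$ be a
bounded function of the items, and let $D_{s,i,v}F$ be its increment on adding one item. The
isometry and the Mecke formula state that
\begin{equation}\label{eq:mecke}
E(Z^2)=E\int_0^tE_{i,v}(u^2)\,ds,\qquad E(FZ)=E\int_0^tE_{i,v}(u\,D_{s,i,v}F)\,ds .
\end{equation}

For a probability mass function $f$ on $G$ and $w\in G$, put
\[
\Delta(f,w)=\frac12\sum_y\frac{(f(y)-f(y+w))^2}{f(y)+f(y+w)}\le1,
\]
with $0/0=0$. Let $\mathcal S$ be either the trivial $\sigma$-field, or the one generated by all
arrival times and indices together with some side information about $X_0$, available at time $0$.
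Let $f_s$ be the law of $X_{s-}$ given $\mathcal S$, and put $\Delta_i(s)=E_v\Delta(f_s,vg_i)$.

\begin{lemma}\label{lem:fisher}
Let $c_i(s)\ge0$ be predictable and $\mathcal S$-measurable, with $\int_0^tc_i(s)\,ds=1$ for
each $i$. Then
\[
J(t)\le E_i\,E\int_0^tc_i(s)^2\Delta_i(s)\,ds .
\]
\end{lemma}
\Pf We may assume the right side is finite. Write $w=vg_i$, and take $u=c_i(s)\,r(X_{s-},w)$, where
\[
r(y,w)=\frac{f_s(y)-f_s(y+w)}{f_s(y)+f_s(y+w)} .
\]
The average of $\sum_yf_s(y)r(y,w)^2$ over $\pm w$ is $\Delta(f_s,w)$. So $E(Z^2)$ is the right
side of the claim.

For $F:G\to\mathbb R$ let $\varphi(y)=E[F(y+X_t-X_{s-})\mid\mathcal S]$. Given $\mathcal S$, the
increment $X_t-X_{s-}$ is independent of $X_{s-}$. Therefore
\[
E\big[(1-r)(F(X_t+w)-F(X_t))\mid\mathcal S\big]
=\sum_y\frac{2f_s(y)f_s(y+w)}{f_s(y)+f_s(y+w)}\,\big(\varphi(y+w)-\varphi(y)\big).
\]
This is odd in $w$, so it averages to zero over $v$. By (\ref{eq:mecke}) and $\int c_i=1$,
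\[
E(F(X_t)Z)=E\,E_{i,v}\big[F(X_t+w)-F(X_t)\big]=\frac{d}{dt}EF(X_t).
\]
Take $F$ to be the score at time $t$ and apply the Cauchy--Schwarz inequality.\hfill$\Box$

\subsection{Integer Relations}

Let $|G|\le2^B$ with $B$ an integer, and let $h\ge1$ be an integer. Say that $g$ is
\emph{$h$-dependent} on a list $g'_1,g'_2,\dots$ if there are integers with
\[
ag=\sum_ja_jg'_j,\qquad1\le a\le h,\qquad\sum_j|a_j|\le Bh .
\]
The following is the usual counting bound for dissociated sets.

\begin{lemma}\label{lem:count}
In any sequence in $G$, at most $B/\log_2(h+1)$ terms fail to be $h$-dependent on their
predecessors. Consequently, if $L_i$ is the first time at which $g_i$ is $h$-dependent on
$(g_j)_{j\in S_s}$, then
\[
E_i\,E(L_i)\le B/\log_2(h+1).
\]
\end{lemma}
\Pf Take the first $n\le B+1$ failing terms. Their combinations with coefficients in
$\{0,\dots,h\}$ are distinct. Otherwise the last term on which two equal combinations differ
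would be $h$-dependent on its predecessors. So $(h+1)^n\le2^B$. This excludes $n=B+1$ and proves
the first claim. The expected number of failing arrivals is $\int_0^\infty E_i\PP(L_i>s)\,ds$,
which proves the second.\hfill$\Box$

\subsection{An Estimator for All Scales}

A \emph{cell of rate $\rho$} is a random linear measurement that yields a real number $Z$ and a
flag. With $\eta=\rho\Lambda$, we require
\[
E(Z)=e^{-\eta},\qquad Var(Z)\le\sigma^2(\eta)+\beta,\qquad
(1-\beta)\phi(\eta)\le\PP(\text{flag})\le\phi(\eta).
\]
We use two types of cell:
\begin{align*}
\text{type I:}&\quad\sigma^2=1-e^{-2\eta},&\phi&=(1-e^{-\eta})/2;\\
\text{type II:}&\quad\sigma^2=e^{-\eta}(1-e^{-\eta}),&\phi&=1-e^{-\eta}.
\end{align*}
The integral $I=\int_0^\infty\eta e^{-2\eta}\sigma^{-2}(\eta)\,d\eta$ equals $\pi^2/24$ for
type I and $\pi^2/6$ for type II.

\begin{lemma}\label{lem:est}
If $\beta$, $V$ and $1/R$ are small enough in terms of $\gamma$, then variance $V$ is achieved
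with $(1+O(\gamma))\ln R/(IV)$ independent cells.
\end{lemma}
\Pf Let $m$ be large.

\emph{A pilot estimate.} Take a geometric grid of ratio $e^{\gamma^2}$ covering $[K/e,RK]$. For
each grid point $k$, use $m_1=\lceil\gamma^3m\rceil$ cells of rate $1/k$. Say that $k$
\emph{passes} if at least a fraction $\phi(1)$ of them are flagged. Let $\tilde\Lambda$ be the
largest passing point. If there is none, set $\tilde\Lambda=0$ and output $0$.

By Chernoff's bound, the grid point in $(\Lambda e^{-2\gamma^2},\Lambda e^{-\gamma^2}]$ passes
with probability at least $1-e^{-cm}$, where $c=c(\gamma)>0$. A point $k\ge\Lambda e^{\gamma^2}$
passes with probability at most $\min\{e^{-cm},\,2^{m_1}(\Lambda/k)^{\phi(1)m_1}\}$. Summing over $k$,
\begin{equation}\label{eq:pilot}
E\big[(1+\tilde\Lambda/\Lambda)^2;\ |\ln(\tilde\Lambda/\Lambda)|>2\gamma^2\big]\le e^{-c'm},
\end{equation}
with $c'>0$ depending only on $\gamma$.

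\emph{The final estimate.} Use one further cell for each rate $\rho_j=e^{j/m}$ between
$\gamma/(9RK)$ and $9/(\gamma K)$. Given $\tilde\Lambda$, keep those with
$\eta_j=\rho_j\tilde\Lambda\in[\gamma,1/\gamma]$, and give them weights
$a_j=\eta_je^{-\eta_j}/\sigma^2(\eta_j)$. The statistic $W=\sum a_jZ_j$ has conditional mean
$\Phi(\Lambda/\tilde\Lambda)$, where $\Phi(z)=\sum a_je^{-z\eta_j}$. Output $\tilde\Lambda\hat z$,
where $\hat z$ minimizes $|\Phi(z)-W|$ over $|\ln z|\le2\gamma^2$.

On that interval, Riemann sums give $|\Phi'|=(1+O(\gamma))mI$. If $\Lambda/\tilde\Lambda$ lies in
it, they also give $Var(W\mid\tilde\Lambda)\le(1+O(\gamma))mI$. Together with (\ref{eq:pilot}),
the relative mean square error is at most $(1+O(\gamma))/(mI)$. The total number of cells is
$(1+O(\gamma))m\ln R$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:parity}}\label{app:parity}

\paragraph{Upper bound.} Include each coordinate in a parity independently with probability
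$(1-e^{-\rho})/2$. Let $Z=(-1)^{\text{parity}}$, and flag an odd parity. This is a 1-bit cell of
type I with $\beta=0$. Apply Lemma~\ref{lem:est}.

\paragraph{Lower bound.} By Lemma~\ref{lem:linear}, assume $G=\ZZ_2^n$ with $n\le B$. Start from
$0$ and let each arriving item flip its coordinate. For $\xi\in\ZZ_2^n$, let $p(\xi)$ be the
fraction of indices $i$ with $\xi\cdot g_i=1$. Then $E(-1)^{\xi\cdot X_t}=e^{-2tp(\xi)}$.

Fix $t$ and a function $F(y)=\sum_\xi\hat F(\xi)(-1)^{\xi\cdot y}$. For $S\subseteq[N]$ define
\[
\tilde F(S)=\sum_\xi\hat F(\xi)\,e^{2tp(\xi)}\,1\{\xi\cdot g_j=0\text{ for all }j\in S\}.
\]
Then $E\tilde F(S_u)=\sum_\xi\hat F(\xi)e^{(2t-u)p(\xi)}$. The fraction of indices with
$\xi\cdot g_i=1$ or $\xi'\cdot g_i=1$ is $(p(\xi)+p(\xi')+p(\xi+\xi'))/2$. It follows that, at $u=4t$,
\[
E\tilde F(S_u)^2=EF(X_t)^2,\qquad2\frac d{du}E\tilde F(S_u)=\frac d{dt}EF(X_t).
\]

Let $L_i$ be the first time at which $g_i$ lies in the span of $(g_j)_{j\in S_s}$. Let $c_{t,i}$
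and $C_i$ be given by Theorem~\ref{thm:area}. Suppose $t\ge\theta$. If $L_i\le4\theta$, then
adding $i$ does not change $\tilde F(S_{4t})$. If $L_i>4\theta$, then $\int c_{4\theta,i}=1$. So
(\ref{eq:mecke}), with integrand $c_{4\theta,i}(s)$, gives
$\frac d{du}E\tilde F=E(\tilde FZ)$ and $E(Z^2)=E_iC_i(4\theta)$. By the Cauchy--Schwarz inequality,
\[
J(t)\le\bar J(\theta):=4E_iC_i(4\theta).
\]
The span grows $n$ times in all, so $E_iE(L_i)=n$. Theorem~\ref{thm:area} gives
\[
\int_0^\infty\theta\bar J(\theta)\,d\theta\le\frac{\pi^2}{24}B .
\]

The weight is binomial with mean $\psi(t)=N(1-e^{-2t/N})/2$. So Lemma~\ref{lem:vt} applies for
$2K\le\theta\le\gamma RK$. Integrating its conclusion against $d\theta/\theta$ gives
$\frac{\pi^2}{24}B\ge(1-O(\gamma))V^{-1}\ln(\gamma R/2)$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

\subsection{Upper Bound}

Let $\nu\le1/2$ be a small constant depending on $\gamma$. Let $\mathcal P$ consist of the first
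$\lceil2\nu^{-2}\log_2M\rceil$ primes above $2\nu^{-2}$. A residue modulo any of them takes
$(1+o(1))\log_2\ln M$ bits.

A cell of rate $\rho$ draws a pool $A\subseteq[N]$, including each coordinate independently with
probability $1-e^{-\rho}$. A \emph{layer} of the cell is $\sum_{i\in A}a_ix_i\bmod q$, where $q$
is uniform in $\mathcal P$ and the $a_i$ are independent and uniform modulo $q$. Layers share
the pool and are otherwise independent. The cell stores its first $D$ layers, where $D$ is
independent of everything else and $\PP(D>k)=\nu^k$. Define
\[
Z=\begin{cases}1&\text{if all stored layers are zero},\\
1-\nu^{-k}&\text{if the first nonzero layer is number }k+1\le D.\end{cases}
\]
The cell is flagged if its first layer is nonzero.

With probability $e^{-\rho\Lambda}$ the pool misses the support of $x$, and then $Z=1$. Suppose
instead that it contains some $x_i\ne0$. This entry has at most $\log_2M$ prime factors, so each
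layer vanishes with probability at most $\nu^2$. In the infinite sequence of layers, the first
nonzero one is therefore number $k+1$ with probability at most $\nu^{2k}$. Given this event,
$Z=1-\nu^{-k}1\{D>k\}$ has mean $0$ and second moment $\nu^{-k}-1$. Hence
\[
E(Z)=e^{-\eta},\qquad Var(Z)\le e^{-\eta}(1-e^{-\eta})+2\nu .
\]
So the cell has type II with $\beta=2\nu$, and Lemma~\ref{lem:est} applies.

Since $E(D-1)\le2\nu$, Markov's inequality shows that, with probability at least
$1-2\nu/\gamma\ge1-\gamma$, there are at most $1+\gamma$ layers per cell on average. Condition the
sketch on this event. The memory bound then always holds, and the mean square error grows by a
factor of at most $1/(1-\gamma)$. This proves part 1.

\subsection{Lower Bound}

By Lemma~\ref{lem:linear} we consider a linear sketch. We may assume
$B\le V^{-1}\ln R\log_2\ln M$, so that $B\le M^{1/10+o(1)}$. Put
\[
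H=\Big\lfloor\frac{\ln M}{(\ln\ln M)^2}\Big\rfloor,\qquad H'=H^{\lceil\gamma^{-3}\rceil},\qquad
Q=\prod_{q\le H\text{ prime}}q^{\lfloor\log_qH'\rfloor}.
\]
Then $\log_2H=(1-o(1))\log_2\ln M$, and $H'$ and $Q\le(H')^H$ are both $M^{o(1)}$. Also put
\[
W_0=M^{1/4},\qquad W_1=M^{7/8},\qquad\delta=M^{-1/8}.
\]
Let $\mathrm{Geo}(W)$ be the law on $\ZZ$ proportional to $e^{-|u|/W}$.

\paragraph{Step 1: the hard input.} Fix $\theta\in[2K,\gamma RK]$. The vector $x(t)$ is the sum of
two independent collections of items, each item having a uniform index.
\begin{itemize}
\item \emph{Masking items}: a Poisson number with mean $\gamma\theta$, with values from
$\mathrm{Geo}(W_1)$. They make up $X_0$.
\item \emph{Main items}: these arrive at unit rate up to time $t$, with values $QU$, where
$U\sim\mathrm{Geo}(W_0)$.
\end{itemize}
Let $\mathcal S$ record the indices and arrival times of all items, but not their values.

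We check the hypotheses of Lemma~\ref{lem:vt}. The coordinates of $x(t)$ are independent, and
each receives a Poisson number of items with mean $O(\gamma)$. An item has value zero with
probability $o(1)$. Hence $\psi=(1+O(\gamma))\theta$ and $Var\,\Lambda\le\psi=o(V\theta^2)$. Also
\[
\psi'(t)=\PP(x_1=0)-\PP(x_1+QU=0)=1+O(\gamma).
\]
Finally $Ee^{|x_1|/(2W_1)}=O(1)$. So some entry exceeds $M$ in magnitude with probability
$O(Ne^{-M^{1/8}/2})=o(V)$.

\paragraph{Step 2: absorbing an update.} Suppose $g_i$ is $H$-dependent on a set of main items and
$H'$-dependent on a set of masking items:
\[
ag_i=\sum_{\rm main}a_jg_j,\qquad a'g_i=\sum_{\rm masking}a'_jg_j,\qquad a\le H,\quad a'\le H'.
\]
Here $g_j$ denotes the group element of item $j$. Fix an integer $U$ with $|U|\le W_0^2$.

By the choice of $Q$, the number $a''=a'/\gcd(a',Q)$ has no prime factor at most $H$. So it is
coprime to $a$. Choose $0\le k<a''$ with $ka\equiv U\pmod{a''}$. Then $l=Q(U-ka)/a'$ is an
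integer, and
\[
QUg_i=\sum_{\rm main}Q\,(ka_j)\,g_j+\sum_{\rm masking}(la'_j)\,g_j .
\]
Adding $QUg_i$ to the sketch is thus the same as shifting the geometric variables of these
items by the integers $ka_j$ and $la'_j$. For large $M$,
\[
\frac{\sum|ka_j|}{W_0}+\frac{\sum|la_j'|}{W_1}
\le\frac{BHH'}{W_0}+\frac{Q(W_0^2+HH')BH'}{W_1}\le\delta .
\]
The shifted law therefore has likelihood ratio in $[e^{-\delta},e^\delta]$ with respect to the
original law. Its $\chi^2$-divergence is at most $4\delta^2$.

Suppose there are $n$ disjoint pairs of such sets. We may choose uniformly at random which pair
to shift. Given $\mathcal S$, the $n$ likelihood ratios are independent with mean $1$, so the
mixture has $\chi^2$-divergence at most $4\delta^2/n$. By data processing and
$\Delta\le\chi^2/2$, at any time $s$ after these items have arrived,
\begin{equation}\label{eq:absorb}
\Delta(f_s,QUg_i)\le2\delta^2/n .
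\end{equation}

\paragraph{Step 3: the number of pairs.} Let $L_i$ and $L_i'$ be the times of
Lemma~\ref{lem:count} for $h=H$ and $h=H'$. We realize $L_i$ on the main items. We realize
$L_i'$ on an independent unit-rate process whose arrivals up to time $\gamma\theta$ are the masking
items. Their means $\tau_i$ and $\tau_i'$ satisfy
\begin{equation}\label{eq:tau}
E_i\tau_i\le\frac B{\log_2H},\qquad E_i\tau_i'\le\frac{\gamma^3B}{\log_2H}.
\end{equation}

Let $n_i$ be the largest number of disjoint sets of main items, arriving by time $\theta$, on
each of which $g_i$ is $H$-dependent. If $\tau_i=0$, the empty set qualifies and $n_i=\infty$.
Otherwise, by Markov's inequality, each time interval of length $2\tau_i$ supplies such a set
with probability at least $1/2$. So $n_i$ dominates a binomial variable with parameters
$\lfloor\theta/(2\tau_i)\rfloor$ and $1/2$. This gives
\[
E\big[1\{n_i\ge1\}/n_i\big]\le2E\big[1/(n_i+1)\big]\le8\tau_i/\theta .
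\]
The corresponding number $n_i'$ for the masking items satisfies the same bound with
$8\tau_i'/(\gamma\theta)$.

Apply (\ref{eq:absorb}) with $n=\min(n_i,n_i')$. When $n_i'=0$ or $|U|>W_0^2$, use $\Delta\le1$
instead. For every $s>\theta$ we obtain
\begin{equation}\label{eq:res}
E\big[1\{L_i\le\theta\}\Delta_i(s)\big]\le\varepsilon_i(\theta):=
\PP(L_i'>\gamma\theta)+2e^{-W_0}+\frac{16\delta^2}{\theta}\Big(\tau_i+\frac{\tau'_i}{\gamma}\Big).
\end{equation}

\paragraph{Step 4: summing over scales.} On $[0,\theta]$, let $c_i$ be the process that
Theorem~\ref{thm:area} gives for $L_i$ with horizon $\theta$. Let $C_i(\theta)$ be its cost. Spread
the remaining mass $1-\int_0^\theta c_i$ uniformly over $(\theta,(1+\gamma)\theta]$, and set
$c_i=0$ afterwards. The remaining mass is at most $1$, and it is zero unless $L_i\le\theta$.

Use $\Delta_i\le1$ on $[0,\theta]$ and (\ref{eq:res}) after $\theta$. For $t\ge(1+\gamma)\theta$,
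Lemma~\ref{lem:fisher} gives
\[
J(t)\le\bar J(\theta):=E_i\Big[C_i(\theta)+\frac{\varepsilon_i(\theta)}{\gamma\theta}\Big].
\]
By Theorem~\ref{thm:area},
\[
\int_{2K}^{\gamma RK}\theta\bar J(\theta)\,d\theta\le\frac{\pi^2}6E_i\tau_i
+\frac{E_i\tau_i'}{\gamma^2}+2Ne^{-W_0}
+\frac{16\delta^2\ln R}{\gamma}\,E_i\Big(\tau_i+\frac{\tau'_i}\gamma\Big).
\]
Since $\ln R\le\ln N\le M^{1/10}$, both $\delta^2\ln R$ and $Ne^{-W_0}$ tend to $0$. By
(\ref{eq:tau}), the right side is at most $(\pi^2/6+\gamma+o(1))B/\log_2H+o(1)$, uniformly over
all sketches.

By Lemma~\ref{lem:vt}, the expectation of the left side is at least
$(1-O(\gamma))V^{-1}\ln(\gamma R/2)$. Hence
\[
B\ge\Big(\frac6{\pi^2}-O(\gamma)\Big)\frac{\ln R\cdot\log_2\ln M}{V},
\]
which proves part 2.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\paragraph{Upper bound.} Keep $m=\lceil2(1+\gamma)/V\rceil$ independent random signed sums of the
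entries of $x$. The average of their squares is unbiased, with relative variance at most
$2/m$~\cite{AMS}. Store each sum modulo $P=2\lceil\sqrt{RK}\ln(RK/V)\rceil+1$, and decode it as
the residue of least magnitude.

By Hoeffding's inequality, some sum is decoded wrongly with probability at most
$2m\exp(-\frac12\ln^2(RK/V))$. The squared relative error is always at most $P^4$, so this event
contributes $o(V)$. Since $1/V\le K=R^{o(1)}$, the memory is $(1+O(\gamma))V^{-1}\log_2R$.

\paragraph{Lower bound.} Apply Lemma~\ref{lem:linear}. Let $X_0=0$, let the values be uniform
signs, and let $\mathcal S$ be trivial. Then $\psi(t)=t$ and $Var\,\Lambda=t+2t^2/N$. So
Lemma~\ref{lem:vt} applies for $2K\le\theta\le RK/2$.

Let $h(s)\le B\ln2$ be the entropy of $X_s$ in nats. The inequality
$(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$ gives
\[
h'(s)=\frac12E_{i,v}\sum_y\big(f_s(y)-f_s(y+vg_i)\big)\ln\frac{f_s(y)}{f_s(y+vg_i)}
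\ge2E_i\Delta_i(s).
\]
Use Lemma~\ref{lem:fisher} with $c_i(s)=2s/\theta^2$ on $[0,\theta]$. For $t\ge\theta$,
\[
J(t)\le\bar J(\theta):=\frac2{\theta^4}\int_0^\theta s^2h'(s)\,ds,\qquad
\int_0^\infty\theta\bar J(\theta)\,d\theta=\int_0^\infty h'(s)\,ds\le B\ln2 .
\]
Lemma~\ref{lem:vt} now gives $B\ln2\ge(1-O(\gamma))V^{-1}\ln(R/4)$.\hfill$\Box$

\end{document}
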